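\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\K}{\textsf{K}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\home}{\mathrm{home}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\Count}{\mathit{Count}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Ready}{\mathit{Ready}}
\newcommand{\Ruler}{\mathit{Ruler}}

\title{Tight Complexity Bounds for the\\ One-Agent Refinement $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

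\begin{document}
\maketitle

\begin{abstract}
Achilleos and Lampis proved that satisfiability for the existential fragment of
one-agent Refinement Modal Logic is in \PSPACE. We strengthen this theorem and
extend it to fixed points. Our main result is a polynomial-time,
satisfiability-preserving translation from the existential fragment of the
one-agent refinement $\mu$-calculus to the ordinary $\mu$-calculus in graph
form. Quantifiers and fixed points may be nested arbitrarily. It follows that
satisfiability for this fragment is \EXP-complete, and the \PSPACE\ bound is
recovered when there are no fixed points. We then show that for every fixed
$k\ge1$, satisfiability and model checking are $k$-\EXP-complete for one-agent
formulas with $k$ blocks of quantifiers, the first existential. In contrast,
with two agents and a quantifier that refines only one of them, the existential
fragment with fixed points is already non-elementary.
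\end{abstract}

\section{Introduction}

This paper is about the complexity of satisfiability and model checking for the
refinement $\mu$-calculus, which is Refinement Modal Logic (RML) with least and
greatest fixed points \cite{DFP,BDFHP}. We show that, for one agent, the
quantifiers of an existential formula can be removed in polynomial time without
affecting satisfiability. From this and matching lower bounds we obtain the
complexity of both problems for every fixed number of quantifier blocks.

A refinement of a Kripke model is obtained by passing to a bisimilar model and
deleting transitions. In RML the formula $\exists\phi$ says that $\phi$ holds in
some refinement of the current model, and $\forall\phi$ that it holds in all of
them. A refinement can represent an agent who learns something, or a controller
that disables some moves of a system. Fixed points are natural in the second
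reading: they are needed to say, for example, that from every reachable state
some controller can keep the system safe forever.

Without fixed points, the one-agent logic is well understood. Bozzelli, van
Ditmarsch and Pinchinat \cite{BDP} showed that its satisfiability problem is
complete for exponential time with polynomially many alternations. Achilleos and
Lampis \cite{AL} used a tableau to place the existential fragment in \PSPACE,
which matches the basic modal logic \K. They also used it to sharpen the bounds
for a fixed number of alternations.

Less is known about the logic with fixed points. Bozzelli et al.\ \cite{BDFHP}
reduce it to the $\mu$-calculus by eliminating quantifiers from the inside out.
Each step passes through a disjunctive normal form, so each level of nesting can
cost an exponential, even if all quantifiers are existential. They also prove
that satisfiability with $k$ quantifier alternations is $k$-\EXPSPACE-hard,
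already for a fragment of refinement CTL \cite[Theorem~48]{BDFHP}. We know of no
earlier elementary upper bound for the existential fragment, and of no matching
bounds for the higher levels.

Our main result (Theorem~\ref{thm:main}) translates a one-agent existential
formula of size $n$ and quantifier depth $d$ into a $\mu$-calculus formula, given
as a graph, of size $O(n(d+1))$. Up to bisimulation and some auxiliary
propositions, the two formulas have the same models. Hence the existential
fragment is \EXP-complete, like the $\mu$-calculus itself. A formula without
fixed points is sent to a formula of \K\ of the same modal depth. So the theorem
of \cite{AL} is a special case, and for the fragment studied there we also get
time $2^{O(n)}$, and membership in \NP\ at bounded modal depth.

We then turn to alternation. With $k\ge1$ blocks of quantifiers, one-agent
satisfiability is $k$-\EXP-complete if the first block is existential and
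$(k+1)$-\EXP-complete if it is universal. Model checking is $k$-\EXP-complete in
both cases. In particular, for the $\mu$-calculus with at most $k$ alternations of
refinement quantifiers, the known $k$-\EXPSPACE-hardness becomes
$(k+2)$-\EXP-completeness. We also show that the main result does not extend to
quantifiers that refine only one of two agents: there, existential quantifiers
nested $k$ deep make satisfiability $(k+1)$-\EXP-hard.

Several ingredients come from earlier work. Refinement was described as
bisimulation quantification followed by relativization in
\cite[Section~4.3]{BDFHP}. The algorithm of \cite{AL} rests on the fact that a
successor need only be shared by one chain of nested refinements. Our
contribution to the upper bound is a way of reusing polynomially many
relativizing propositions when fixed points evaluate a quantifier at infinitely
many states. For the higher levels we use the disjunctive normal form of Janin
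and Walukiewicz \cite{JW}, the bounds of Kupke, Marti and Venema \cite{KMV}, and
the method of deleting literals due to D'Agostino and Hollenberg \cite{DH}. Our
lower bounds use the nested counters of Stockmeyer \cite{St} and of Sistla, Vardi
and Wolper \cite{SVW}, and they follow \cite{BDFHP} in simulating quantification
over words by refinement. Laroussinie and Markey \cite{LM} obtained a similar
hierarchy for CTL with propositional quantifiers on trees. Model checking with a
single outermost quantifier is closely related to the robust satisfaction problem
of Kupferman and Vardi \cite{KV}, which is \EXP-complete for the $\mu$-calculus.

Section~\ref{sec:defs} contains the definitions and the known results we use.
Section~\ref{sec:trans} presents the translation, and Section~\ref{sec:alg}
derives the upper bounds for satisfiability. Section~\ref{sec:lower} proves the
lower bounds, and Section~\ref{sec:mc} treats model checking.

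\section{Preliminaries}\label{sec:defs}

An \emph{atom} is a proposition $p$ or a fixed-point variable $x$. A model
$\M=(W,R,V)$ has a set of states $W$, a transition relation $R$, and a set $V(s)$
of true atoms for each state $s$. We write $s\to t$ for a transition. A pointed
model $(\N,t)$ is a \emph{refinement} of $(\M,s)$ if there is a relation $Z$ with
$sZt$ such that, whenever $uZv$,
\begin{itemize}
\item $u$ and $v$ satisfy the same atoms;
\item (\emph{back}) for every $v\to v'$ in $\N$ there is $u\to u'$ in $\M$ with
$u'Zv'$.
\end{itemize}
A bisimulation also satisfies the symmetric condition \emph{forth}. It
\emph{ignores} a set of atoms if the first condition is waived for them. A
\emph{homomorphism} $h:\N\to\M$ maps transitions to transitions, and maps each
state to one with exactly the same atoms.

Formulas are given by
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid x\mid\phi\land\phi\mid\phi\lor\phi\mid
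\Diamond\phi\mid\Box\phi\mid\mu x.\phi\mid\nu x.\phi\mid\exists\phi\mid\forall\phi .
\]
The quantifiers are written $\exists_r,\forall_r$ in \cite{AL}. We have
$\M,s\models\exists\phi$ if some refinement of $(\M,s)$ satisfies $\phi$, and
$\M,s\models\forall\phi$ if all do. Let $\sem\phi^\M$ be the set of states
satisfying $\phi$. Then $\mu x.\phi$ and $\nu x.\phi$ denote the least and
greatest fixed points of $U\mapsto\sem\phi^{\M[x\mapsto U]}$. Variables need not
be guarded, and may occur free under a quantifier, in which case refinements
preserve them like any other atom. Our lower bounds do not use such occurrences.
We assume that no variable is bound twice, or is both bound and free.

The \emph{dual} of a formula exchanges $\top$ and $\bot$, $p$ and $\neg p$,
$\land$ and $\lor$, $\Diamond$ and $\Box$, $\mu$ and $\nu$, and $\exists$ and
$\forall$. It is true exactly when the original formula, with its free variables
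complemented, is false. For formulas without free variables we write it as
$\neg\phi$.

A formula is in $\Sigma_k$ if, on each branch of its syntax tree, the quantifiers
form a word of $\exists^*\forall^*\exists^*\cdots$ with $k$ blocks, some possibly
empty. The class $\Pi_k$ consists of the duals of these formulas. Thus
$\Pi_k\subseteq\Sigma_{k+1}$, and $\Sigma_1$ is the \emph{existential fragment}.
Alternation of fixed points is never restricted. We put $\exp_0(n)=n$ and
$\exp_{k+1}(n)=2^{\exp_k(n)}$, and $k$-\EXP\ is deterministic time
$\exp_k(\poly(n))$. Hardness refers to polynomial-time reductions.

\paragraph{Formulas as graphs.}
A \emph{parity formula} \cite{KMV}, or alternating tree automaton \cite{Wi}, is a
finite directed graph with an initial vertex and a priority in $\nat$ on each
vertex. A vertex is a leaf labeled $p$, $\neg p$ or $x$, or is labeled $\land$ or
$\lor$ and has any number of successors, or is labeled $\Diamond$ or $\Box$ and
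has one successor. The empty conjunction and disjunction are $\top$ and $\bot$.
The size counts vertices and edges.

Truth is defined by a game on pairs of a vertex and a state. Eloise moves at
$\lor$ and $\Diamond$, and Abelard at $\land$ and $\Box$. A move follows an edge
of the graph, and at a modality also a transition of the model. A player who
cannot move loses, except that at a leaf Eloise wins exactly if its label is
true. She wins an infinite play if the highest priority seen infinitely often is
even. To dualize a parity formula, dualize its labels and add one to all
priorities.

We allow parity formulas as additional atomic subformulas of our formulas. Their
variables may be bound outside them. The \emph{graph} of a formula $\phi$ is its
syntax tree, with these parity formulas attached, and with an edge from each
occurrence of a bound variable to its binder. Binders and bound occurrences count
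as unary disjunctions. A binder gets a priority above all those in its scope, odd
for $\mu$ and even for $\nu$. The other vertices of the syntax tree get priority
$0$. The size of $\phi$ is the size of its graph.

A parity formula is \emph{disjunctive} if it has a set $A$ of vertices,
containing the initial one and all those of nonzero priority, such that each
$a\in A$ is a disjunction of \emph{terms}
\[
\lambda\ \land\ \bigwedge_{b\in B}\Diamond b\ \land\ \Box\bigvee_{b\in B}b ,
\]
where $B\subseteq A$ and $\lambda$ is a consistent conjunction of literals. We use
four known facts.
\begin{enumerate}
\item[(F1)] A parity game with finitely many priorities is determined, and Eloise
has one positional strategy that wins from all her winning positions \cite{EJ}. A
game of finite size $N$ with $c$ priorities can be solved in time $N^{O(c)}$ (see
\cite{Wi}).
\item[(F2)] A quantifier-free formula is equivalent to its graph, also when there
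are several transition relations \cite{EJ,Wi}.
\item[(F3)] Satisfiability of a parity formula of size $n$ is decidable in time
$2^{\poly(n)}$ \cite{Wi}.
\item[(F4)] A parity formula of size $n$ without variables can be converted, in
time $2^{\poly(n)}$, into an equivalent disjunctive one with $\poly(n)$ priorities
\cite[Sections~4 and~5]{KMV}.
\end{enumerate}
The bound in (F4) is stated in \cite{KMV} for the size. The construction given
there, a subset construction combined with a determinized word automaton, runs in
the stated time.

\begin{lemma}\label{lem:basic}
Let $\phi$ be a formula.
\begin{enumerate}
\item[(a)] Its truth is invariant under bisimulations, which may ignore atoms that
are not free in $\phi$.
\item[(b)] It is monotone in each of its free variables.
\item[(c)] $\M,s\models\exists\phi$ if and only if $\N,t\models\phi$ for some
homomorphism $h:\N\to\M$ and some $t$ with $h(t)=s$. The dual statement holds for
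$\forall\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, (a) implies (c) for the same $\phi$. A homomorphism gives a refinement.
Conversely, let $Z$ witness that $(\N,t)$ refines $(\M,s)$, and make $Z$ a model
with componentwise transitions. Its first projection is a homomorphism to $\M$.
By \emph{back}, its second projection is a bisimulation with $\N$.

We prove (a) and (b) by induction. The cases of the $\mu$-calculus are the usual
ones, using ordinal approximations for fixed points. Let $h:\N\to\M$ witness
$\exists\psi$. For (a), given a bisimulation $Z$ between $\M$ and $\M'$, form the
model on $\{(t,s'):h(t)Zs'\}$ with componentwise transitions and the valuation of
the second component. It maps homomorphically to $\M'$, and its first projection
is a bisimulation with $\N$ ignoring the same atoms as $Z$. For (b), pull the
enlarged valuation of $\M$ back along $h$. In both cases the induction hypothesis
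for $\psi$ applies. The case of $\forall\psi$ is dual.
\end{proof}

\section{The Translation}\label{sec:trans}

Fix an existential formula $\phi$ of size $n$ and quantifier depth $d$. A first
attempt at removing a quantifier is to mark the states of its witness with a new
proposition $e$, and to restrict the modalities in its scope to marked
successors. Under a fixed point this fails, because witnesses chosen at different
states overlap. For example,
\[
\nu x.\bigl(\Box x\land\exists(\Diamond\top\land\Box\Box\bot)\bigr)
\]
holds whenever all reachable states have successors. But the marking would have
to give each reachable state a marked successor, which itself has no marked
successor.

The remedy is to tell the first step of a witness from its later steps. By
duplicating successors, we can arrange that each transition serves only one chain
of nested witnesses. A state then inherits just one chain from its predecessor.
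Every witness in use at that state is described by two quantifiers $r$ and $q$:
keep the inherited chain as far as $r$, and open new witnesses for the quantifiers
after $r$, up to $q$. We use one proposition for each such pair.

Let $Q$ consist of the quantifier vertices of $\phi$ and a further element $0$.
Write $r\le q$ if $r=0$, or $r=q$, or $q$ is in the scope of $r$. This makes $Q$ a
tree with root $0$. The parent of $q\ne0$ is $q^-$. Any two elements $\le q$ are
comparable, so they have a minimum. For a vertex $v$ of $\phi$, let $\home(v)$ be
the innermost quantifier that has $v$ strictly in its scope, or $0$ if there is
none. In particular $\home(q)=q^-$.

Let $E$ be a set of new propositions $e_{r,q}$, for $r\le q\ne0$. Define
\emph{guards} by
\[
g_{0,0}=\top,\qquad g_{r,q}=e_{r,q}\land g_{\min(r,q^-),\,q^-}\quad(r\le q\neq0).
\]
The parity formula $G_\phi$ has a vertex $(v,r)$, with the priority of $v$, for
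each vertex $v$ of $\phi$ and each $r\le\home(v)$. These vertices are defined in
Table~\ref{tab:rules}. Guards and their negations are shared, and all auxiliary
vertices have priority $0$. The initial vertex is $(v_0,0)$, where $v_0$ is the
root of $\phi$. We discard unreachable vertices.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Vertex $v$, with $q=\home(v)$ & Vertex $(v,r)$\\
\hline
literal or free variable & the same leaf\\
$\land$, $\lor$ or binder & the same connective, over $(v',r)$ for all successors $v'$\\
quantifier with successor $v'$ & passes to $(v',r)$\\
bound variable with binder $v'$ & passes to $(v',\min(r,\home(v')))$\\
$\Diamond$ with successor $v'$ & $\Diamond\bigl(g_{r,q}\land(v',q)\bigr)$\\
$\Box$ with successor $v'$ & $\Box\bigl(\neg g_{r,q}\lor(v',q)\bigr)$\\
\hline
\end{tabular}
\caption{The translation.}\label{tab:rules}
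\end{table}

To prove correctness we collect all witnesses for one quantifier in one model. A
\emph{system} over $\M$ consists of models $\N_q$ for $q\in Q$, with $\N_0=\M$, and
homomorphisms $h_q:\N_q\to\N_{q^-}$ for $q\neq0$. For $r\le q$ let
$h_{q,r}:\N_q\to\N_r$ be the composite. The \emph{game of the system} has positions
$(v,w)$, where $v$ is a vertex of $\phi$ and $w$ a state of $\N_{\home(v)}$. It is
played like the game of a parity formula, with two changes. At a quantifier $q$,
Eloise moves to its successor and chooses a state in $h_q^{-1}(w)$. At a bound
variable $v$ with binder $v'$, play passes to $(v',h_{\home(v),\home(v')}(w))$.

\begin{lemma}\label{lem:system}
If Eloise wins from $(v_0,s)$ in some system over $\M$, then $\M,s\models\phi$.
Conversely, if $\M,s\models\phi$, then she wins from $(v_0,s)$ in a system over
$\M$ whose maps are all surjective.
\end{lemma}

\begin{proof}
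Consider a system and a subformula $\psi$ with home $q$. An \emph{assignment}
$\rho$ gives each variable $x$ bound above $\psi$ a set $\rho(x)$ of states of
$\N_r$, where $r\le q$ is the home of its binder. Let $\N_q[\rho]$ be $\N_q$ with
each such $x$ interpreted as $h_{q,r}^{-1}(\rho(x))$. Define a set
$\|\psi\|_\rho$ of states of $\N_q$ as follows. Atomic subformulas are evaluated
in $\N_q[\rho]$. Connectives, modalities and fixed points have their usual clauses
in $\N_q$. For a quantifier $q'$ with body $\chi$, put
$\|\exists\chi\|_\rho=h_{q'}(\|\chi\|_\rho)$.

Regard the disjoint union of the $\N_q$ as a model with two more relations: the
union $h$ of the maps $h_q$, and its converse. Replace each quantifier by a
diamond for the converse of $h$. Before each occurrence of a bound variable, put
one $h$-diamond for each quantifier between it and its binder. This gives a
quantifier-free formula whose subformulas, on the components of their homes, have
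the values $\|\psi\|_\rho$. Up to forced moves, its game is the game of the
system. By (F2), Eloise wins from $(v_0,s)$ if and only if $s\in\|\phi\|$.

By induction on $\psi$,
\begin{equation}\label{eq:incl}
\|\psi\|_\rho\subseteq\sem\psi^{\N_q[\rho]}\qquad\text{for all }\rho .
\end{equation}
For a quantifier $q'$ this follows from Lemma~\ref{lem:basic}(c), since $h_{q'}$
is a homomorphism from $\N_{q'}[\rho]$ to $\N_q[\rho]$. For a binder it holds
because a pointwise smaller monotone operator has smaller least and greatest
fixed points. The other cases are immediate. This proves the first claim.

For the second, build the system from the root of $Q$ outwards. Let $q$ be a
quantifier with body $\chi$. For each assignment $\rho$ and state $w$ with
$\N_{q^-}[\rho],w\models\exists\chi$, choose a witnessing homomorphism by
Lemma~\ref{lem:basic}(c). Let $\N_q$ be the disjoint union of the domains of these
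homomorphisms and of a copy of $\N_{q^-}$. Let $h_q$ be the union of the
homomorphisms and the identity, and give $\N_q$ the valuation pulled back from
$\N_{q^-}$. The witness chosen for $(\rho,w)$ is then a summand of $\N_q[\rho]$, so
by Lemma~\ref{lem:basic}(a) we have $w\in h_q(\sem\chi^{\N_q[\rho]})$. The same
induction now gives equality in \eqref{eq:incl}.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\M,s\models\phi$, then $(\M,s)$ is bisimilar, ignoring $E$, to a pointed model
of $G_\phi$.
\end{lemma}

\begin{proof}
Take the system with surjective maps from Lemma~\ref{lem:system}, and a positional
strategy that wins from $(v_0,s)$. For a quantifier $q$, let $f_q(w)$ be the state
which the strategy chooses at $(q,w)$, or any element of $h_q^{-1}(w)$ where it is
undefined. Thus $h_q\circ f_q$ is the identity. The map $f_q$ need not preserve
transitions. For $r\le q$ let $f_{r,q}:\N_r\to\N_q$ be the composite.

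The states of the new model $\T$ are the triples $\tau=(r_\tau,q_\tau,w_\tau)$
with $r_\tau\le q_\tau$ and $w_\tau$ a state of $\N_{q_\tau}$. For $r\le q_\tau$
and $q\ge r$, put
\[
\tau[r,q]=f_{r,q}\bigl(h_{q_\tau,r}(w_\tau)\bigr).
\]
This is a state of $\N_q$. Considering the cases $r\le q'$ and $q'\le r$
separately, we get
\begin{equation}\label{eq:proj}
h_{q,q'}(\tau[r,q])=\tau[\min(r,q'),q']\qquad\text{for all }q'\le q .
\end{equation}
The transitions of $\T$ are given by
\[
\tau\to(r,q,w)\quad\text{iff}\quad r\le q_\tau\ \text{ and }\ \tau[r,q]\to w
\text{ in }\N_q .
\]
Outside $E$, the state $\tau$ has the atoms of $w_\tau$. It satisfies $e_{r,q}$
exactly if
\begin{equation}\label{eq:guard}
q\le q_\tau\quad\text{and}\quad r=\min(r_\tau,q).
\end{equation}
Condition \eqref{eq:guard} always holds for $(0,0)$. If it holds for $(r,q)$ with
$q\ne0$, then it holds for $(\min(r,q^-),q^-)$. Hence it also describes exactly
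when $\tau$ satisfies $g_{r,q}$.

The map $\tau\mapsto\tau[0,0]$ is a bisimulation between $\T$ and $\M$ ignoring
$E$. It preserves the other atoms. It preserves transitions, as we see by applying
$h_{q,0}$ to $\tau[r,q]\to w$ and using \eqref{eq:proj}. Finally, if
$\tau[0,0]\to s'$ in $\M$, then $\tau\to(0,0,s')$.

It remains to show that $\T,(0,0,s)\models G_\phi$. At each position
$((v,r),\tau)$ of the play we maintain $r\le q_\tau$, and call
$(v,\tau[r,\home(v)])$ its \emph{shadow}. The first shadow is $(v_0,s)$. Eloise
ensures that the shadows form a play of the system in which she follows her
strategy. Let $q=\home(v)$.
\begin{itemize}
\item At a connective or binder, the move is copied from one game to the other.
\item At a quantifier $q'$, the state of the shadow changes from $\tau[r,q]$ to
$\tau[r,q']=f_{q'}(\tau[r,q])$. This is the move of her strategy.
\item At a bound variable, the shadow makes the prescribed move by
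\eqref{eq:proj}.
\item At a $\Diamond$, her strategy chooses some $\tau[r,q]\to w$. She moves to
$\tau'=(r,q,w)$, where $g_{r,q}$ holds. Unless Abelard challenges the guard and
loses, play reaches $((v',q),\tau')$, whose shadow is $(v',w)$.
\item At a $\Box$, Abelard moves to some $\tau'=(r',q',w')$. If $g_{r,q}$ fails
there, Eloise chooses its negation and wins. Otherwise $q\le q'$ and
$r=\min(r',q)$, and she moves to $((v',q),\tau')$. Applying $h_{q',q}$ to
$\tau[r',q']\to w'$ and using \eqref{eq:proj} gives $\tau[r,q]\to\tau'[q,q]$. So
the shadow makes a legal move of Abelard.
\end{itemize}
In each case the invariant $r\le q_\tau$ is kept. A position and its shadow have
the same priority, and they agree on the truth of leaves. Hence Eloise wins.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\T,t_0\models G_\phi$, then $\T,t_0\models\phi$.
\end{lemma}

\begin{proof}
Let the states of $\N_q$ be the pairs $(t,r)$, where $t$ is a state of $\T$ and
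$r\le q$. Give $(t,r)$ the atoms of $t$. The transitions are $(t,r)\to(t',q)$
whenever $t\to t'$ and $\T,t'\models g_{r,q}$. Then $\N_0$ is a copy of $\T$. Put
$h_q(t,r)=(t,\min(r,q^-))$. This is a homomorphism, because $g_{r,q}$ implies
$g_{\min(r,q^-),q^-}$ and $h_q(t',q)=(t',q^-)$.

In this system, let Eloise answer a quantifier $q$ at the state $(t,r)$ of
$\N_{q^-}$ with the state $(t,r)$ of $\N_q$. Identify the position $(v,(t,r))$ with
$((v,r),t)$. By Table~\ref{tab:rules}, the remaining game is the game of $G_\phi$
on $\T$, with the moves that lose on a guard left out. So she wins from
$(v_0,(t_0,0))$, and Lemma~\ref{lem:system} applies.
\end{proof}

Call a formula \emph{plain} if it has no fixed points, variables or embedded
parity formulas. The plain existential formulas are those studied in \cite{AL}.

\begin{lemma}\label{lem:size}
$G_\phi$ has size $O(n(d+1))$ and is computable in polynomial time. If $\phi$ is
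plain, then $G_\phi$ is acyclic, has size $O(n)$, and unfolds to a formula of \K\
of size $O(n(d+1))$ with the modal depth of $\phi$.
\end{lemma}

\begin{proof}
For each $q$ there are at most $d+1$ elements $r\le q$, which gives the first
claim. Let $\phi$ be plain. Let $r(v)$ be the home of the nearest modality strictly
above $v$, or $0$ if there is none. The only reachable copy of $v$ is $(v,r(v))$.
So $G_\phi$ is the syntax tree of $\phi$ with a guard of at most $d$ literals at
each modality. If $\home(v)=q\ne0$, then $r(v)\in\{q,r(q)\}$. Applying this to
modalities and to quantifiers shows that the only guards reached are $g_{0,0}$,
the $g_{q,q}$ and the $g_{r(q),q}$. As they are shared, their total size is
$O(n)$.
\end{proof}

\section{Satisfiability Algorithms}\label{sec:alg}

Lemmata~\ref{lem:complete}, \ref{lem:sound} and~\ref{lem:size} together give our
main result.

\begin{theorem}\label{thm:main}
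Given a one-agent existential formula $\phi$ of size $n$ and quantifier depth $d$,
one can compute in polynomial time a parity formula $G_\phi$ of size $O(n(d+1))$,
using a set $E$ of new propositions, with the following properties. Every pointed
model of $G_\phi$ satisfies $\phi$. Every pointed model of $\phi$ is bisimilar,
ignoring $E$, to a pointed model of $G_\phi$.
\end{theorem}

\begin{theorem}\label{thm:sat}
Satisfiability for the existential fragment of the one-agent refinement
$\mu$-calculus is \EXP-complete. For plain existential formulas it is in \PSPACE,
is decidable in time $2^{O(n)}$, and is in \NP\ for each fixed modal depth.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to test $G_\phi$ for satisfiability, which
takes exponential time by (F3). Hardness holds without quantifiers \cite{FL}. For
plain formulas we apply Lemma~\ref{lem:size}. Satisfiability in \K\ is in \PSPACE\
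\cite{La}, and in \NP\ at fixed modal depth \cite{Ha}. The usual elimination of
types decides it in time $2^{O(n)}$ for a formula with $O(n)$ distinct
subformulas.
\end{proof}

\paragraph{Several blocks of quantifiers.}
The formula $G_\phi$ is not equivalent to $\phi$, so it cannot replace $\phi$ under
a universal quantifier. We can recover equivalence at the cost of one exponential
for the whole block.

\begin{lemma}\label{lem:elim}
An existential formula $\phi$ of size $n$ can be converted, in time
$2^{\poly(n)}$, into an equivalent parity formula with $\poly(n)$ priorities.
\end{lemma}

\begin{proof}
Treat the free variables of $\phi$ as propositions for the moment, and use (F4) to
get a disjunctive formula $D$ equivalent to $G_\phi$. Let $A$ be its set of
distinguished vertices and $a_0$ its initial vertex. From every term delete the
literals over $E$ and the negated variables. The result $H$ has only unnegated
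variables, as our definition of parity formulas requires. We show that it is
equivalent to $\phi$.

Let $\M,s\models\phi$. The model given by Lemma~\ref{lem:complete} satisfies $D$,
and so it satisfies the weaker formula $H$. Since $H$ does not mention $E$, we get
$\M,s\models H$.

Conversely, let $\M,s\models H$, and fix a positional strategy as in (F1). Define a
model $\N$ whose states are Eloise's winning positions $(a,w)$ with $a\in A$. Give
$(a,w)$ the atoms of $w$. Put $(a,w)\to(b,w')$ if $(b,w')$ is the next position
with a vertex in $A$ in some play from $(a,w)$ that follows the strategy. This
implies $w\to w'$. Every successor of $w$ arises in this way, because Abelard may
choose the box of the term she selects. So $(a,w)\mapsto w$ is a bisimulation.

Obtain $\N'$ from $\N$ by making true, at each $(a,w)$, the deleted literals of the
term selected there. Its other literals stay true, since the term was consistent.
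Eloise wins the game of $D$ on $\N'$ from $(a_0,(a_0,s))$, as follows. At
$(a,(a,w))$ she selects the same term as before. She answers $\Diamond b$ with the
state $(b,w')$ given by her strategy. If Abelard uses the box to move to $(b,w')$,
she chooses the disjunct $b$. The vertices of $A$ then appear in the same order as
in a play of $H$ that follows her strategy, so she wins.

By Lemma~\ref{lem:sound}, $\phi$ holds at $(a_0,s)$ in $\N'$. Passing back to $\N$
only changes $E$ and enlarges the variables. By Lemma~\ref{lem:basic}, $\phi$ holds
at $(a_0,s)$ in $\N$, and hence at $s$ in $\M$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $k\ge1$. Satisfiability for $\Sigma_k$ is in $k$-\EXP. Moreover, a formula of
size $n$ in $\Sigma_k\cup\Pi_k$ can be converted, in time $\exp_k(\poly(n))$, into
an equivalent parity formula with at most $\exp_{k-1}(\poly(n))$ priorities.
\end{lemma}

\begin{proof}
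We use induction on $k$. In a $\Sigma_k$ formula, each maximal subformula that
begins with $\forall$ is in $\Pi_{k-1}$. For $k=1$ there are none. Replace these
subformulas by equivalent parity formulas. This is sound even under binders,
because the equivalence holds for all values of the free variables. We get an
existential formula of size at most $\exp_{k-1}(\poly(n))$, to which we apply
Theorem~\ref{thm:sat} or Lemma~\ref{lem:elim}. The conversion for $\Pi_k$ follows
by dualizing.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix $k\ge0$. For $n\geq1$ put $L_0=n$ and $L_j=L_{j-1}2^{L_{j-1}}$, so that
$L_k\ge\exp_k(n)$. We construct a short $\Pi_k$ formula that compares states at
distance $L_k$ on every path. We then use it to compare consecutive
configurations of an alternating machine.

\paragraph{Measuring distances.}
For $y,z\subseteq\nat$, write $z\leadsto_L y$ if for every $i\in\nat$ we have
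$i\in z\Leftrightarrow i+L\in y$. Let $\Count$ be the following statement about six
sets $a,a',b,c,d,\hat d\subseteq\nat$.
\begin{itemize}
\item The sets $a,a',b$ are singletons $\{i\},\{i'\},\{i''\}$ with $i<i''$. Both
$i$ and $i''$ are in $c$, and $i'$ is the least element of $c$ above $i$.
\item Cut the interval $[i,i'')$ into segments, starting a new one at each element
of $c$. Then $d$ is false throughout the first segment. The last segment is the
only one throughout which $d$ is true.
\item At each position of a segment other than the last, $\hat d$ differs from $d$
exactly if $d$ is true at all earlier positions of that segment.
\end{itemize}
This is a fixed first-order sentence over $(\nat,<)$. By Kamp's theorem in the form
of \cite{GPSS}, it is expressed at position $0$ by a fixed formula of linear
temporal logic (LTL), which we also call $\Count$. An \emph{$L$-ruler} is a tuple
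that satisfies $\Count$, $a\leadsto_La'$, $c\leadsto_Lc$ and $\hat d\leadsto_Ld$.

\begin{lemma}\label{lem:ruler}
For all $L\ge1$ and $i\geq0$ there is an $L$-ruler with $a=\{i\}$. Every such ruler
has $b=\{i+L2^L\}$.
\end{lemma}

\begin{proof}
In a ruler, $i'=i+L$ and $c$ has period $L$, so all segments have length $L$. Read
$d$ on each segment as a binary number, lowest bit first. The third condition and
$\hat d\leadsto_Ld$ say that each number is followed by its successor. The second
condition then forces exactly $2^L$ segments. For existence, let $a'=\{i+L\}$ and
$b=\{i+L2^L\}$, and let $c$ be the residue class of $i$ modulo $L$. Write the
numbers $0,\dots,2^L-1$ in $d$ starting at $i$, and put $\hat d=\{u:u+L\in d\}$.
\end{proof}

\paragraph{Writing on paths.}
Fix a proposition $m$. A state is \emph{main} if it satisfies $m$, and a
\emph{main path} is an infinite path of main states. We use the CTL operators
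relativized to main states:
\begin{gather*}
\AX\,\alpha=\Box(\neg m\lor\alpha),\qquad
\EX\,\alpha=\Diamond(m\land\alpha),\qquad
\AG\,\alpha=\nu x.(\alpha\land\AX\,x),\\
\mathsf A[\alpha\,\mathsf U\,\beta]=\mu x.(\beta\lor(\alpha\land\AX\,x)),\qquad
\mathsf A[\alpha\,\mathsf R\,\beta]=\nu x.(\beta\land(\alpha\lor\AX\,x)).
\end{gather*}
For an LTL formula $\psi$ in negation normal form, let $\psi^{\mathsf A}$ be the
result of putting $\mathsf A$ before each $\mathsf X$, $\mathsf U$ and $\mathsf R$.
At a state that satisfies $m\land\AG\,\EX\top$, induction on $\psi$ gives two
properties.
\begin{enumerate}
\item[(P1)] If $\psi^{\mathsf A}$ holds, then every main path from the state
satisfies $\psi$.
\item[(P2)] If all main paths from the state spell the same word over the atoms of
$\psi$, and this word satisfies $\psi$, then $\psi^{\mathsf A}$ holds.
\end{enumerate}

For each \emph{level} $j\in\{1,\dots,k\}$ take six \emph{marks}
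$a_j,a'_j,b_j,c_j,d_j,\hat d_j$. For each mark $y$ take two propositional formulas
$t_{y,0}$ and $t_{y,1}$, called \emph{tags}. Using new propositions, we make all
tags satisfiable, pairwise contradictory, and contradictory with $m$. A mark $y$
is \emph{open} at a state if both $\Diamond t_{y,0}$ and $\Diamond t_{y,1}$ hold,
and \emph{set} if exactly one does. Inside formulas, $y$ abbreviates
$\Diamond t_{y,1}$. A refinement can set an open mark to either value. By
\emph{back}, if a mark is set both at a state and at a refinement of it, then it
has the same value at both.

For $0\le j\le k$, let
\[
\Ready_j=m\land\AG\bigl(\EX\top\land\text{``marks of level $\le j$ are open and all
others are set''}\bigr).
\]
A pointed model is \emph{$j$-ready} if it satisfies this formula. A
\emph{$j$-signal} is a proposition or a mark of level above $j$. On a path, we
identify a signal with the set of positions where it holds.

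For $j$-signals $z$ and $y$ we define a formula $S_j(z,y)$ by recursion. In the
case $j\geq1$, the six marks are those of level $j$.
\begin{align*}
S_0(z,y)&=\AG\bigl((z\to\AX^ny)\land(\neg z\to\AX^n\neg y)\bigr),\\
\Ruler_j&=\Ready_{j-1}\land\Count^{\mathsf A}\land S_{j-1}(a,a')\land S_{j-1}(c,c)
\land S_{j-1}(\hat d,d),\\
\Err&=\bigl(\mathsf F(a\land z)\land\mathsf F(b\land\neg y)\bigr)\lor
\bigl(\mathsf F(a\land\neg z)\land\mathsf F(b\land y)\bigr),\\
S_j(z,y)&=\neg\exists\bigl(\Ruler_j\land\Err^{\mathsf A}\bigr).
\end{align*}
Here $\mathsf F\alpha$ is $\top\,\mathsf U\,\alpha$. By induction $S_j(z,y)$ is in
$\Pi_j$, and for fixed $k$ it has size $O(n)$.

\begin{lemma}\label{lem:shift}
A $j$-ready pointed model $(\M,s)$ satisfies $S_j(z,y)$ if and only if
$z\leadsto_{L_j}y$ holds on every main path from $s$.
\end{lemma}

\begin{proof}
The case $j=0$ holds because every finite path of main states from $s$ extends to
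an infinite one. Let $j\ge1$.

Suppose a refinement of $(\M,s)$ satisfies $\Ruler_j\land\Err^{\mathsf A}$. It is
$(j-1)$-ready, so it has a main path. By (P1) and the induction hypothesis, the
marks of level $j$ form an $L_{j-1}$-ruler on this path, and $\Err$ holds on it.
By Lemma~\ref{lem:ruler}, $z\leadsto_{L_j}y$ fails on this path. Repeated use of
\emph{back} gives a main path from $s$ with the same $j$-signals, on which it
fails too.

Conversely, suppose $z\leadsto_{L_j}y$ fails at position $i$ of a main path
$s_0s_1\cdots$ from $s$. Choose an $L_{j-1}$-ruler with $a=\{i\}$. Build a model
from a single path $s'_0s'_1\cdots$ of distinct states, where $s'_u$ has the atoms
of $s_u$. Attach to $s'_u$ a dead-end copy of each tagged successor of $s_u$,
except those whose tag gives a mark of level $j$ the value opposite to its value
in the ruler at $u$. This is a $(j-1)$-ready refinement of $(\M,s)$ with only one
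main path. By (P2) and the induction hypothesis, it satisfies
$\Ruler_j\land\Err^{\mathsf A}$.
\end{proof}

\begin{theorem}\label{thm:levels}
For every $k\ge0$, satisfiability in the one-agent refinement $\mu$-calculus is
$(k+1)$-\EXP-complete both for $\Pi_k$ and for $\Sigma_{k+1}$. Hardness holds over
a finite set of propositions that depends only on $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper} it remains to prove hardness for $\Pi_k$. Fix a
$(k+1)$-\EXP-complete language. By \cite{CKS}, it is decided by a one-tape
alternating machine that uses space $\exp_k(\poly(|w|))$ on input $w$. We may
assume that the machine always halts and has at most two choices per step. Choose
$n$ polynomial in $|w|$ so that $L=L_k$ exceeds the space used, input included, by
at least two.

Write a configuration as a \emph{row} $\gamma_0\cdots\gamma_{L-1}$ over a fixed
alphabet $\Gamma$. Here $\gamma_0=\#$ is a separator that occurs nowhere else, and
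the scanned cell also records the machine state. The first row is a word $\iota$ of
length $O(|w|+1)$, starting with $\#$, followed by blanks. A \emph{mode} is a pair
$o=(o_1,o_2)$ of bits. Universal states choose their move by $o_1$, existential
states by $o_2$, and halting configurations repeat. There are fixed functions
$\delta_o:\Gamma^3\to\Gamma\setminus\{\#\}$ such that, in mode $o$, the next row has
the letter $\delta_o(\gamma_{i-1},\gamma_i,\gamma_{i+1})$ at each position $0<i<L$,
where $\gamma_L=\#$. Consider the game in which, at every step, Abelard chooses
$o_1$ and Eloise answers with $o_2$. The machine accepts $w$ if and only if Eloise
can forever avoid the letters that record a rejecting state.

We use propositions for the modes, two propositions $\mathit{start}$ and
$\mathit{end}$, and for each $\gamma\in\Gamma$ the propositions $\gamma$ (``the
letter is $\gamma$'') and $\hat\gamma$ (``the prediction is $\gamma$''). The formula
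$\Phi_w$ is the conjunction of
\[
\Ready_k\ \land\ S_k(\mathit{start},\mathit{end})\ \land\
\bigwedge_{\gamma\in\Gamma}S_k(\hat\gamma,\gamma)
\]
with the following conditions on the main paths from the current state and on the
states along them.
\begin{enumerate}
\item Each state has exactly one letter, one prediction and one mode. Its letter is
not rejecting.
\item A state with letter $\#$ predicts $\#$, and for each value of $o_1$ it has a
main successor whose mode has that first component. Every other state passes its
mode to all its main successors.
\item If three consecutive states have letters $\alpha,\beta,\gamma$ with
$\beta\ne\#$, and the middle one has mode $o$, then it predicts
$\delta_o(\alpha,\beta,\gamma)$.
\item On each path, $\mathit{start}$ holds exactly at position $0$, and
$\mathit{end}$ holds at most once.
\item Each path begins with $\iota$ and continues with blanks until $\mathit{end}$
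holds.
\end{enumerate}
These conditions are expressed by quantifier-free formulas of polynomial size. For
example, condition~3 is the conjunction of the formulas
$\AG(\alpha\to\AX((\beta\land o\land\EX\gamma)\to\hat\eta))$ with
$\eta=\delta_o(\alpha,\beta,\gamma)$. So $\Phi_w$ is in $\Pi_k$, is computable in
polynomial time, and uses a fixed set of propositions.

Suppose $\Phi_w$ holds, and take any main path. By Lemma~\ref{lem:shift} and
condition~4, $\mathit{end}$ holds exactly at position $L$. By condition~5, the path
begins with the first row. By Lemma~\ref{lem:shift} again, each prediction is the
letter $L$ steps later. By conditions~2 and~3 and induction, the path therefore
spells a sequence of rows, each obtained from the previous one in the mode carried
by the non-separator cells of that previous row. Eloise plays by building such a
path. At a separator she takes a successor that matches Abelard's bit, answers
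with the second component of its mode, and extends the path arbitrarily to the
next separator. By condition~1 she wins.

Conversely, suppose Eloise has a winning strategy. Form the tree of main states
whose branches spell the plays that follow it. The tree branches only at
separators, with one child for each bit of Abelard. Label the non-separator cells
of a row with the mode of that step. A separator inherits the mode of its parent,
and the root gets any mode. A row and its mode determine the next row, whose
letters we use as predictions. Make $\mathit{start}$ true at the root and
$\mathit{end}$ true at depth $L$. Give each main state a dead-end successor for
each tag. The result is $k$-ready and satisfies conditions 1--5. By
Lemma~\ref{lem:shift} it satisfies $\Phi_w$.
\end{proof}

The formulas with at most $k$ quantifier alternations on each branch include
$\Pi_{k+1}$ and are included in $\Sigma_{k+2}$. Their satisfiability problem is
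therefore $(k+2)$-\EXP-complete.

\paragraph{Two agents.}
Now let models have two relations $R_1$ and $R_2$, each with its own modalities. As
in \cite{BDFHP}, the quantifier $\exists_2$ ranges over refinements whose relation
satisfies \emph{back} for both $R_1$ and $R_2$, and also \emph{forth} for $R_1$. A
witness can then no longer be left behind at an $R_1$-transition, as it was in the
proof of Lemma~\ref{lem:complete}. This changes the complexity.

\begin{theorem}\label{thm:two}
For every $k\ge0$, satisfiability is $(k+1)$-\EXP-hard for formulas of the two-agent
refinement $\mu$-calculus, in negation normal form, whose only quantifier is
$\exists_2$, nested at most $k$ deep. Hence the existential fragment of this logic
is non-elementary.
\end{theorem}

\begin{proof}
Let main paths and the CTL operators use $R_1$, and let marks be read through
$R_2$. Keep $S_0$ and the definition of $\Ruler_j$ from $S_{j-1}$. For $j\ge1$, put
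instead
\[
S_j(z,y)=\AG\,\exists_2\Bigl(\Ruler_j\land a\land\bigl(z\to\AG(b\to y)\bigr)\land
\bigl(\neg z\to\AG(b\to\neg y)\bigr)\Bigr).
\]
This formula is existential and has quantifier depth $j$. We show by induction that
Lemma~\ref{lem:shift} still holds.

Suppose a $j$-ready model satisfies $S_j(z,y)$ at $s_0$. Take a main path
$s_0s_1\cdots$ and a position $i$. By \emph{forth}, the suffix $s_is_{i+1}\cdots$ has
a counterpart, with the same $j$-signals, in the witness chosen at $s_i$. By (P1)
and the induction hypothesis, this counterpart carries an $L_{j-1}$-ruler with
$a=\{0\}$. So $b=\{L_j\}$, and the last two conjuncts show that $z$ holds at $s_i$
if and only if $y$ holds at $s_{i+L_j}$.

Conversely, suppose $z\leadsto_{L_j}y$ holds on all main paths from the point of a
$j$-ready model $\M=(W,R_1,R_2,V)$, and let $s$ lie on one of them. Fix an
$L_{j-1}$-ruler with $a=\{0\}$. Add to $\M$ new states $(v,u)\in W\times\nat$, where
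$(v,u)$ has the atoms of $v$. For each $vR_1v'$, add an $R_1$-transition from $(v,u)$
to $(v',u+1)$. For each $vR_2v'$, add an $R_2$-transition from $(v,u)$ to the old
state $v'$, unless $v'$ has a tag of level $j$ that disagrees with the ruler at $u$.
Relating each $v$ to itself and to all $(v,u)$ shows that $(s,0)$ is a refinement of
$s$ of the required kind. It is $(j-1)$-ready, and all its main paths carry the same
ruler. By (P2) and the induction hypothesis it satisfies $\Ruler_j\land a$. The last
two conjuncts follow from our assumption, since $b$ holds exactly at depth $L_j$.

The reduction in Theorem~\ref{thm:levels} uses the meaning of $S_k$ only through
Lemma~\ref{lem:shift}, so it applies with the new formulas. The last claim follows
from the time hierarchy theorem.
\end{proof}

\section{Model Checking}\label{sec:mc}

We return to one agent. The model checking problem asks whether $\M,s\models\phi$,
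given a finite pointed model and a formula. For the lower bound we use an
observation of Achilleos and Lampis \cite{AL}: on a model with all possible
transitions, an existential quantifier expresses satisfiability.

\begin{theorem}\label{thm:mc}
For every $k\ge1$, model checking in the one-agent refinement $\mu$-calculus is
$k$-\EXP-complete both for $\Sigma_k$ and for $\Pi_k$. Hardness holds on a fixed
model that depends only on $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper}, a formula of size $n$ can be replaced by a parity formula
of size at most $\exp_k(\poly(n))$ with at most $\exp_{k-1}(\poly(n))$ priorities. By
(F1), its game on $\M$ can be solved in time $\exp_k(\poly(n+|\M|))$.

For hardness, let $P$ be the finite set of propositions that
Theorem~\ref{thm:levels} gives for $\Pi_{k-1}$. Let the states of $\M$ be the subsets
of $P$, each serving as its own valuation, and let all transitions be present. Take
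a formula $\psi\in\Pi_{k-1}$ over $P$ without free variables. If
$\M,\emptyset\models\exists\Diamond\psi$, then $\psi$ is satisfiable. Conversely, if
$\psi$ is satisfiable, then by Lemma~\ref{lem:basic}(a) it holds at a state $t$ of a
model in which all atoms outside $P$ are false. Add a new root with empty valuation
and a transition to $t$. The map that sends each state to its valuation is a
homomorphism to $\M$, so $\M,\emptyset\models\exists\Diamond\psi$. Since
$\exists\Diamond\psi$ is in $\Sigma_k$, this proves hardness for $\Sigma_k$. Hardness
for $\Pi_k$ follows by negation, as $k$-\EXP\ is closed under complement.
\end{proof}

\end{document}
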